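# Exact Distribution of the (Peak) Age of Information in GI/GI/1/N Queues with Probabilistic Preemption and Replacement

Claude

*Autonomous unpublished manuscript*

## Abstract

Akar, Doğan and Atay found the distributions of the Age of Information (AoI) and the peak AoI (PAoI) for the $PH/PH/1/1$ queue with probabilistic preemption and the $M/PH/1/2$ queue with probabilistic replacement. We remove the Poisson and phase-type (PH) assumptions, allow any finite capacity $N$, and let both mechanisms act together. Interarrival and service times are arbitrary with finite means. We require only that an interarrival time can exceed a service time when no arrival preempts, and can be at least a service time when every arrival does.

For $N=1$ we give both transforms in closed form. For $N\ge2$, both distributions are explicit in terms of one measure on the half-line. This measure satisfies a single scalar integral equation, built from the ladder heights of the $GI/GI/1$ random walk. The solution is unique if the preemption probability is positive or the load differs from one; in the remaining case the measure is a monotone limit of such solutions. Under the uniqueness condition we solve the equation by convergent series. It then has at most $\ell$ unknowns for PH service of order $\ell$, and at most $2k$ for PH arrivals of order $k$, whatever $N$ is. For the non-preemptive $PH/PH/1/2$ queue with replacement, the AoI and PAoI are PH of order at most $2k\ell+2\ell+k$.

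## 1 Introduction

A source sends time-stamped packets to a monitor through a single server. The AoI $\Delta(t)$ is the age at time $t$ of the newest packet delivered so far [2]. If the $j$th delivered packet has system time $D_j$, then $\Delta$ climbs with unit slope from $D_j$ to a peak $\Phi_{j+1}$, reached at the next delivery. Interarrival times $A\sim F$ and service times $S\sim G$ form independent i.i.d. sequences of positive variables, with finite means $1/\lambda$ and $1/\mu$. The load is $\rho=\lambda/\mu$.

Small buffers with exponential times were analyzed in [3]. The reference [4] expresses the AoI distribution through those of the delay and the peak, and solves the single-buffer replacement queue when either $F$ or $G$ is exponential. Bufferless queues with general laws, where arrivals always or never preempt, are treated in [6], and single-buffer queues with Poisson arrivals in [7]. When both laws are general, [5] gives a sample-path characterization and upper bounds.

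The starting point of this paper is [1]. Its Theorems 2 and 4 give matrix exponential distributions for the $PH/PH/1/1/P(p)$ and $M/PH/1/2/R(r)$ queues, and a remark there explains why the method does not reach PH arrivals once there is a buffer. For Poisson arrivals, the bufferless model was later extended to general service times [8], and mean values were found for preemption that depends on the elapsed service time [9]. Models with finitely many phases can also be approached by stochastic hybrid systems [10] or absorbing Markov chains [11].

The closest recent work is [12]. It characterizes the AoI in the slotted $G/G/1/N$ queue with blocking, without preemption or replacement. It solves a balance equation over all $N$ levels, which has $Nd$ unknowns when one input has a $d$-dimensional rational representation. Outside the AoI literature, time-dependent queue lengths and busy periods of the finite $GI/G/1$ queue are derived in [13]. Two-sided exit problems are applied to finite queues with compound Poisson input in [14].

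We study the following system, denoted by $GI/GI/1/N/P(p)/R(r)$.

1. At most $N$ packets are present, and they are served in order. The system starts with an arrival to an empty queue. A departure is processed before a simultaneous arrival.
2. Each arrival is *marked* with probability $p=1-q$. A marked arrival discards all packets present and enters service.
3. An unmarked arrival joins the system if there is room. If there is none and $N\ge2$, it replaces the last waiting packet with probability $r$. Otherwise it is lost.

The two queues of [1] have $N=1$, and $N=2$ with $p=0$. Unless stated otherwise, we assume
$$\Pr(A>S)>0\ \text{ if }p=0,\qquad \Pr(A\ge S)>0\ \text{ if }p=1. \tag{C}$$
Condition (C) is void for $0<p<1$, and it holds whenever $F$ or $G$ is PH. Its second part is needed for any packet to be delivered. Its first part excludes a server that never idles, a case we do not treat for $N\ge2$. We seek the almost sure limits
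$$F_\Delta(z)=\lim_{t\to\infty}\frac1t\int_0^t\mathbf 1\{\Delta(x)\le z\}\,dx,\qquad F_\Phi(z)=\lim_{n\to\infty}\frac1n\sum_{j\le n}\mathbf 1\{\Phi_j\le z\}.$$
They agree with the limiting marginal distributions used in [1] whenever those exist. Our contributions are as follows.

- Theorem 1 solves the bufferless queue for arbitrary $F$ and $G$, and lets $p$ depend on the elapsed service time.
- Theorem 2, the main result, treats every $N\ge2$ under (C). It eliminates the intermediate queue lengths and leaves one scalar equation. This equation determines the distributions if $p>0$ or $\rho\ne1$. The case $p=0$, $\rho=1$ is obtained by letting $p\downarrow0$, or directly if $N=2$.
- Theorem 3 solves the equation when $p>0$ or $\rho\neq1$. If one law is PH, the number of unknowns is bounded independently of $N$.
- Corollary 1 gives explicit matrices for $N=2$, $p=0$ when one law is PH, including the case left open in [1].

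Two ideas are borrowed. Expressing a two-sided exit law through one-sided ones is the method of Kadankov and Kadankova for Lévy processes; see [15, Lemma 1] and [14]. Following a tagged packet until the next delivery is the idea of [1] and [11]. The step that makes them work for two general renewal processes is Lemma 2, which identifies the one-sided laws with overshoots of an ordinary random walk.

Section 2 contains preliminaries, Section 3 the queueing results, and Section 4 examples. Section 5 concludes.

## 2 Preliminaries

### 2.1 Notation

Measures are finite signed measures on $\mathbb R$ unless stated otherwise, and $\|\cdot\|$ is the total variation norm. Products and powers of measures are convolutions, with $\alpha^0=\delta_0$. The restrictions of $\alpha$ to $(0,\infty)$ and $(-\infty,0]$ are $[\alpha]_+$ and $[\alpha]_-$. Bold capitals are linear operators on measures. A star denotes a Laplace–Stieltjes transform. We put
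$$T_n=A_1+\dots+A_n,\qquad \nu(x)=\#\{n\ge1:T_n<x\}.$$
The law $PH(\sigma,V)$ has density $\sigma e^{Vx}\eta$, where $\sigma$ is a probability vector, $V$ is a nonsingular subgenerator, and $\eta=-V\mathbf 1$. The symbols $\otimes$ and $\oplus$ denote the Kronecker product and sum.

### 2.2 Random Walks and Ladder Heights

Let $\tilde F$ be $q$ times the law of $-A$, and let $\xi=\tilde FG$. Consider the random walk with step measure $\xi$: its steps are $S-A$, and it is killed with probability $p$ at each step. Start it from a measure $\alpha$.

Let $\mathbf P_+\alpha$ and $\mathbf P_-\alpha$ be the possibly defective laws of its position at the first time $n\ge0$ at which it lies in $(0,\infty)$ and in $(-\infty,0]$, respectively. Its occupation measure before it enters $(-\infty,0]$ is
$$\boldsymbol\Gamma\alpha=\sum_{n\ge0}\alpha^{(n)},\qquad \alpha^{(0)}=[\alpha]_+,\quad \alpha^{(n+1)}=[\xi\alpha^{(n)}]_+ .$$

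These operators are classical [16, Chs. XII, XVIII], [17, Ch. VIII]. The ladder height laws $H_\pm=\mathbf P_\pm\xi$ are given by the Spitzer–Baxter formula
$$1-\int e^{\mp sx}H_\pm(dx)=\exp\Big(-\sum_{n\ge1}\frac1n\int e^{\mp sx}[\xi^n]_\pm(dx)\Big),\qquad s>0.$$
Let $W_\pm=\sum_{n\ge0}H_\pm^n$ be their renewal measures. Splitting the path at ladder epochs gives
$$\mathbf P_\pm\alpha=[\alpha]_\pm+\Big[H_\pm\big[W_\pm[\alpha]_\mp\big]_\mp\Big]_\pm,\qquad \boldsymbol\Gamma\alpha=W_+\big[W_-[\alpha]_+\big]_+ ,$$
where the last identity uses the duality lemma. Under (C), the mass that $W_\pm$ gives to a unit interval is uniformly bounded. Hence the series $\boldsymbol\Gamma\alpha$ converges absolutely on bounded sets.

### 2.3 Regeneration Cycles

A *cycle* begins at each arrival that enters service at once, that is, one that is marked or finds the system empty. Cycles are i.i.d. Among the delivered packets $j$ generated in one cycle, let $\mathcal D(z)$ be the expected number with $D_j\le z$, and $\mathcal P(z)$ the expected number with $\Phi_{j+1}\le z$. Formula (1) below is the regenerative form of the general formula of [4].

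**Lemma 1.** *Under (C), a cycle ends almost surely from any state, and it contains a finite mean number $\bar n$ of arrivals. Its mean length is $c=\bar n/\lambda$. Moreover, $F_\Delta$ has a density $f_\Delta$, and*
$$F_\Phi(z)=\frac{\mathcal P(z)}{\mathcal D(\infty)},\qquad f_\Delta(z)=\frac{\mathcal D(z)-\mathcal P(z)}{c}. \tag{1}$$

*Proof.* If $p>0$, then $\bar n\le1/p$. If $p=0$, choose $s<t$ with $G(s)>0$ and $F(t)<1$, and an integer $n_0>N+1+n_0s/t$.

Consider any service start. With conditional probability $\delta=G(s)^{n_0}(1-F(t))^{n_0}$, the next $n_0$ service times are at most $s$, and the $n_0$ interarrival times after the pending one exceed $t$. On this event, at most $N+1+n_0s/t<n_0$ packets are available during the next $n_0s$ time units. So the system empties within $n_0$ services.

The number of services in a cycle therefore has a geometric tail. Given the past, a service contains on average at most $1+\mathbb E\nu(S)<\infty$ arrivals. Thus $\bar n<\infty$, and Wald's identity gives $c$.

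By (C), the first packet of a cycle is delivered with positive probability. Between deliveries $j$ and $j+1$, the time spent with $\Delta\le z$ is
$$\int_0^z\big(\mathbf 1\{D_j\le x\}-\mathbf 1\{\Phi_{j+1}\le x\}\big)\,dx .$$
Charge this amount to the cycle in which packet $j$ was generated. The total charged to a cycle is a fixed function of the i.i.d. cycles from that one onward, so these totals are stationary and ergodic. Each is at most $z$ times the number of arrivals in its cycle. Hence the totals are integrable, and the unfinished cycle at time $t$ contributes $o(t)$. The ergodic theorem gives the formula for $f_\Delta$. Charging $\mathbf 1\{\Phi_{j+1}\le z\}$ and $1$ instead gives the formula for $F_\Phi$. ∎

## 3 Queueing Models for the AoI and PAoI Processes

### 3.1 Bufferless Queues

Let $N=1$. In this subsection only, an arrival that finds elapsed service time $t$ may preempt with any measurable probability $p(t)$. Put $Q_n=\prod_{i=1}^n(1-p(T_i))$, and define
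$$d(s)=\mathbb E\big[e^{-sS}Q_{\nu(S)}\big],\qquad u(s)=\sum_{n\ge0}\mathbb E\big[e^{-sT_n}Q_n;\,T_n<S\big],$$
$$h(s)=\sum_{n\ge1}\mathbb E\big[e^{-sT_n}(Q_{n-1}-Q_n);\,T_n<S\big].$$
For constant $p$, these are single integrals involving $W=\sum_{n\ge0}q^nF^n$:
$$d(s)=\int e^{-st}\big(1-p\,(WF)([0,t))\big)G(dt),\qquad u(s)=\int e^{-st}(1-G(t))W(dt),$$
$$h(s)=p\int e^{-st}(1-G(t))(WF)(dt).$$
Let $X$ be the time from the start of a cycle to the first delivery after it.

**Theorem 1.** *Let $N=1$, and assume $d(0)>0$ in place of (C). Then $X^*(s)=d(s)/(1-h(s))$, and*
$$\Delta^*(s)=X^*(s)\cdot\frac{u(s)}{u(0)}\cdot\frac{\lambda(1-F^*(s))}{s},\qquad \Phi^*(s)=\frac{d(s)-X^*(s)u(s)(1-F^*(s))}{d(0)}.$$
*In particular, the AoI is distributed as a sum of three independent variables.*

*Proof.* A cycle has at most $1+\nu(S)$ arrivals and contains a delivery with probability $d(0)$. So the proof of (1) applies.

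The first packet is either delivered or preempted, and the times of these two events have defective transforms $d$ and $h$. A preemption starts a new cycle. Hence $X^*=d+hX^*$.

Arrival $n\ge0$ belongs to the cycle exactly when $T_n<S$ and none of the arrivals $1,\dots,n$ preempts. This event is independent of $A_{n+1}$. Let $C$ be the cycle length. Summing $e^{-sT_n}(1-e^{-sA_{n+1}})$ over the arrivals of the cycle gives
$$1-\mathbb Ee^{-sC}=u(s)(1-F^*(s)).$$
Also $c=u(0)/\lambda$.

On the event of a delivery, $C$ therefore has transform $1-h-u(1-F^*)$. The following peak is $C$ plus an independent copy of $X$. Thus $\mathcal D^*=d$ and $\mathcal P^*=d-X^*u(1-F^*)$. Now apply (1). ∎

For constant $p$, waiting packets have no effect before the first delivery. So $X$ has the same law for every $N$ and $r$.

### 3.2 Queues with a Finite Buffer

Let $N\ge2$ and $m=N-2$. The queue length and the service epochs do not depend on $r$, so we describe them first. Just after an event, let $n$ be the number of packets, and let
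$$y=(\text{residual service time})-(\text{residual interarrival time}).$$
If $y>0$, the next event is an arrival, and it sees residual service time $y$. If $y\le0$, the next event is a departure.

The *free chain* on $\mathbb Z\times\mathbb R$ ignores both ends of the buffer:
$$(n,y)\to(n+1,\,y-A)\ \text{ if }y>0,\qquad (n,y)\to(n-1,\,y+S)\ \text{ if }y\le0 .$$
It is killed with probability $p$ whenever an $A$ is drawn, which means that this interarrival time ends in a marked arrival. Define the top and bottom sets
$$\mathcal T=\{N-1\}\times(0,\infty),\qquad \mathcal B=\{1\}\times(-\infty,0].$$
We identify measures on these sets with measures on the corresponding half-lines.

The *queue chain* starts at level 1 with measure $\xi$ and follows the free chain outside $\mathcal T\cup\mathcal B$. It stops at $\mathcal B$, where the system is about to empty. At $(N-1,x)\in\mathcal T$, an arrival fills the system. We then skip to just after the next departure, so the chain returns to level $N-1$ with measure
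$$\boldsymbol\Theta\delta_x=\mathbb E\big[q^{\nu(x)+1};\ x-T_{\nu(x)+1}+S\in\cdot\,\big].$$
For $1\le n\le N-1$, visits of the queue chain to $\{n\}\times(0,\infty)$ correspond exactly to the arrivals of the cycle that find $n$ packets. By Lemma 1, the chain has a finite mean lifetime.

Our unknown is the expected occupation measure $v$ of $\mathcal T$. It counts the arrivals in a cycle that fill the system, according to the residual service time they see.

**Lemma 2.** *Start the free chain at $(n,y)$ with $1\le n\le N-1$. Its first-entrance laws into $\mathcal T$ and $\mathcal B$ are, respectively,*
$$\mathbf P_+[\tilde F^{N-1-n}\delta_y]\qquad\text{and}\qquad \mathbf P_-[G^{n-1}\delta_y].$$
*If $p>0$ or $\rho\ne1$, it visits $\mathcal T$ finitely often almost surely.*

*Proof.* Ignore killing at first. After $i$ arrival steps and $j$ departure steps, the state is $(n+i-j,\,y(i,j))$, where
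$$y(i,j)=y-T_i+S_1+\dots+S_j .$$
This function decreases in $i$ and increases in $j$. So $i_j=\min\{i\ge0:y(i,j)\le0\}$ is nondecreasing. By induction on $j$, the chain visits exactly the pairs with $i_{j-1}\le i\le i_j$, where $i_{-1}=0$.

Put $b=N-1-n$. The visits to $\mathcal T$ are the pairs $(j+b,j)$ with
$$i_{j-1}\le j+b<i_j. \tag{2}$$
Let $j^*$ be the first $j$ that satisfies the right inequality, that is, $y(j+b,j)>0$. By minimality, or because $i_{-1}=0$, the left inequality also holds at $j^*$. So the first visit occurs at $j^*$, and there is none if $j^*$ does not exist.

Now $j\mapsto y(j+b,j)$ is a random walk with steps $S-A$, started at $y-T_b$. The chain survives until the visit with probability $q^{b+j^*}$. This proves the first formula.

Similarly, with $j_i=\min\{j\ge0:y(i,j)>0\}$ and $j_{-1}=0$, the visits to $\mathcal B$ are the pairs $(i,i+n-1)$ with $j_{i-1}\le i+n-1<j_i$. The first occurs at the first $i$ with $y(i,i+n-1)\le0$. This proves the second formula.

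For $j\ge1$, (2) says that $y(j+b,j-1)\le0<y(j+b,j)$. Divided by $j$, both outer terms converge almost surely to $1/\mu-1/\lambda$. So (2) holds finitely often if $\rho\ne1$. If $p>0$, the chain is eventually killed. ∎

The equation for $v$ involves
$$\mathbf L\alpha=\mathbf P_+\big[\tilde F^m\,\mathbf P_-[G^m\alpha]\big],\qquad \mathbf K=\mathbf P_+\boldsymbol\Theta+\mathbf L(\mathbf I-\boldsymbol\Theta),\qquad f=\mathbf P_+\big[\tilde F^m(\xi-H_-)\big].$$
The remaining quantities are explicit in $v$. Define
$$a=\sum_{j\ge1}[\tilde F^jv]_+,\qquad \omega=\delta_0+\boldsymbol\Gamma\big[\xi+G^m(\boldsymbol\Theta v-v)\big], \tag{3}$$
$$J(x,dt)=\mathbb E\big[(q(1-r))^{\nu(x)};\ T_{\nu(x)+1}\in dt\big],$$
$$\Pi(dy,dt)=(\omega G)(dy)\,F(dt)+\int(v+ra)(dx)\,(\delta_xG^{N-1})(dy)\,J(x,dt). \tag{4}$$

Finally, let $S$, $X$ and $Y$ be independent. Here $X$ is as in Theorem 1, and $Y$ has law $p\sum_{j\ge0}q^jF^j$, with $Y=\infty$ if $p=0$. Put
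$$\Psi(y,t)=\begin{cases}\max(y,t)+S,& t+Y\ge\max(y,t)+S,\\ t+Y+X,&\text{otherwise.}\end{cases}$$

**Theorem 2.** *Consider the $GI/GI/1/N/P(p)/R(r)$ queue with $N\ge2$, under (C).*

*(a) The measure $v$ satisfies*
$$v=f+\mathbf Kv. \tag{5}$$
*If $p>0$ or $\rho\ne1$, it is the only finite signed measure on $(0,\infty)$ that does so. If $p=0$ and $\rho=1$, it is the increasing limit in norm of these unique solutions as $p\downarrow0$. If $N=2$, then at every load $v$ is the unique solution of $v=[\xi+\boldsymbol\Theta v]_+$, and $\omega=\delta_0$.*

*(b) The AoI and PAoI distributions are given by (1), with $c=(\|\omega\|+\|v\|+\|a\|)/\lambda$ and*
$$\mathcal D(z)=\int\mathbf 1\{y\le z\}\Pr(t+Y\ge y)\,\Pi(dy,dt),$$
$$\mathcal P(z)=\int\Pr\big(t+Y\ge y,\ \Psi(y,t)\le z\big)\,\Pi(dy,dt).$$

*Proof.* **Step 1: the equation.** Start the free chain from a measure $\zeta$ on the levels $1,\dots,N-1$. It cannot leave these levels without passing through $\mathcal T\cup\mathcal B$.

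Let $\mathbf R_+\zeta$ and $\mathbf R_-\zeta$ be its first-entrance laws into $\mathcal T$ and into $\mathcal B$. Let $\mathbf E_+\zeta$ and $\mathbf E_-\zeta$ be the parts on $\mathcal T$ and $\mathcal B$ of its first-entrance law into their union. The strong Markov property and Lemma 2 give
$$\mathbf R_+\zeta=\mathbf E_+\zeta+\mathbf P_+[\tilde F^m\,\mathbf E_-\zeta],\qquad \mathbf R_-\zeta=\mathbf E_-\zeta+\mathbf P_-[G^m\,\mathbf E_+\zeta].$$
Eliminating $\mathbf E_-\zeta$, we obtain
$$(\mathbf I-\mathbf L)\mathbf E_+\zeta=\mathbf R_+\zeta-\mathbf P_+[\tilde F^m\,\mathbf R_-\zeta].$$
Write $v_0$ for $\mathbf E_+\zeta$ when $\zeta$ is $\xi$ at level 1. Write $\mathbf E\alpha$ for it when $\zeta$ is $\alpha$ at level $N-1$. Evaluating the right side by Lemma 2 gives
$$(\mathbf I-\mathbf L)v_0=f,\qquad (\mathbf I-\mathbf L)\mathbf E=\mathbf P_+-\mathbf L. \tag{6}$$
A visit of the queue chain to $\mathcal T$ is either the first one or follows an earlier one. Hence
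$$v=v_0+\mathbf E\boldsymbol\Theta v. \tag{7}$$
Applying $\mathbf I-\mathbf L$ to (7) yields (5). By (6), we also have
$$\mathbf I-\mathbf K=(\mathbf I-\mathbf L)(\mathbf I-\mathbf E\boldsymbol\Theta). \tag{8}$$

**Step 2: uniqueness.** The mass of $(\mathbf E\boldsymbol\Theta)^n\delta_x$ is the probability that the queue chain, started at $(N-1,x)$, returns to $\mathcal T$ at least $n$ times. It tends to zero by Lemma 1.

The mass of $\mathbf L^n\delta_x$ is the probability that the free chain makes $n$ round trips from $\mathcal T$ to $\mathcal B$ and back. It tends to zero by Lemma 2 if $p>0$ or $\rho\ne1$.

By dominated convergence, both sequences of powers then tend to zero in norm on every finite signed measure on $(0,\infty)$. So both factors in (8) are injective, and (5) has only one solution.

A cycle with $p>0$ is a cycle with $p=0$ cut at its first marked arrival. It therefore counts the $i$th arrival after the initial one with weight $q^i$. Monotone convergence gives the limit as $p\downarrow0$.

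If $N=2$, then $\mathcal T\cup\mathcal B$ is all of level 1. So $v_0=[\xi]_+$ and $\mathbf E\alpha=[\alpha]_+$. Equation (7) is then the stated equation, and $\mathbf I-\mathbf E\boldsymbol\Theta$ is injective at every load. The equation gives $\omega=\delta_0$ in (3).

**Step 3: the other levels.** Let $\alpha_n$ be the finite occupation measure of the queue chain at level $n$, so that $[\alpha_{N-1}]_+=v$. For $1\le n\le N-1$,
$$\alpha_n=\mathbf 1_{\{n=1\}}\,\xi+\mathbf 1_{\{n>1\}}\,\tilde F[\alpha_{n-1}]_++\mathbf 1_{\{n<N-1\}}\,G[\alpha_{n+1}]_-+\mathbf 1_{\{n=N-1\}}\,\boldsymbol\Theta v .$$
Convolve with $G^{n-1}$ and sum over $n$. The terms containing $[\alpha_n]_-$ with $n\ge2$ cancel. With $\omega_+=\sum_{n=1}^{N-2}G^{n-1}[\alpha_n]_+$, what remains is
$$\omega_++G^mv+[\alpha_1]_-=\xi+\xi\omega_++G^m\boldsymbol\Theta v .$$
Restricting to $(0,\infty)$ gives
$$\omega_+=\big[\xi+G^m(\boldsymbol\Theta v-v)\big]_++[\xi\omega_+]_+ .$$
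Iterate this identity. The remainder after $n$ iterations is the $n$th term of the series $\boldsymbol\Gamma\omega_+$, so it tends to zero on bounded sets. Hence $\delta_0+\omega_+$ equals the measure $\omega$ of (3).

Thus $\omega$ counts the packets that enter in positions $1,\dots,N-1$, according to the time they wait if nobody preempts. The $j$th arrival after a visit to $(N-1,x)$ is in the same cycle, and the system is still full from that visit, exactly when $T_j<x$ and these $j$ arrivals are unmarked. So $a$ counts the arrivals of the cycle that find $N$ packets. This gives $\bar n=\|\omega\|+\|v\|+\|a\|$, and hence $c$.

**Step 4: a tagged packet.** Tag a packet that enters the system, and measure time from its arrival. Later interarrival times, marks, replacement decisions and unstarted service times are independent of the past. Let $y$ be its departure time if it is not discarded.

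Suppose it enters in a position below $N$. Then it can never be replaced. The next arrival comes at a time $t\sim F$ and does not find the system full. These packets contribute the first term of (4).

Suppose instead that it enters in position $N$ and sees residual service time $x$. Such packets are counted by $v+ra$, and $y$ is $x$ plus $N-1$ fresh service times. The packet is still present at time $x$ exactly when none of the $\nu(x)$ earlier arrivals preempts or replaces it. At time $x$ it moves to position $N-1$, with nobody behind it. The next arrival comes at $t=T_{\nu(x)+1}$ and does not find the system full. These packets contribute the second term of (4).

In both cases, the first marked arrival from time $t$ onward comes at $t+Y$, where $Y$ is independent of $(y,t)$. So the tagged packet is delivered exactly when $t+Y\ge y$, and its system time is then $y$.

Without preemption, the next service starts at $\max(y,t)$. Replacements may change which packet receives it, but not its timing. This service is completed if $t+Y\ge\max(y,t)+S$. Otherwise a cycle starts at $t+Y$, and the next delivery follows an independent time $X$ later. So the peak that follows the tagged delivery is $\Psi(y,t)$. Summing over the packets of a cycle proves (b). ∎

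### 3.3 Solving the Integral Equation

**Theorem 3.** *Let $N\ge2$, assume (C), and assume $p>0$ or $\rho\ne1$.*

*(a) The following series converge in norm:*
$$v=\sum_{j\ge0}(\mathbf E\boldsymbol\Theta)^jv_0,\qquad v_0=\sum_{n\ge0}\mathbf L^nf,\qquad \mathbf E\alpha=\sum_{n\ge0}\mathbf L^n(\mathbf P_+-\mathbf L)\alpha .$$

*(b) If $G$ is PH of order $\ell$, then $\operatorname{rank}\mathbf K\le\ell$. If $F$ is PH of order $k$, then $\operatorname{rank}\mathbf K\le2k$. In either case the other law is arbitrary, and (5) reduces to a nonsingular linear system of at most that order, for every $N$.*

*(c) Suppose $G$ has a density $g\le\hat g$, where $\hat g$ is nonincreasing and $\int_0^\infty(1+x)\hat g(x)\,dx<\infty$. Then $f$ and $\mathbf K\delta_y$ have densities $f(x)$ and $K(x,y)$, and $v$ has density*
$$v(x_0)=\frac{\displaystyle\sum_{n\ge0}\frac{(-1)^n}{n!}\int\det\big[f(x_i),K(x_i,x_1),\dots,K(x_i,x_n)\big]_{i=0}^{n}\,dx_1\cdots dx_n}{\displaystyle\sum_{n\ge0}\frac{(-1)^n}{n!}\int\det\big[K(x_i,x_j)\big]_{i,j=1}^{n}\,dx_1\cdots dx_n},$$
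*with integrals over $(0,\infty)^n$. The denominator is nonzero. The $n$th terms of both series, taken in $L^1$ for the numerator, are at most $C_1^{n+1}(n+1)^{(n+1)/2}/n!$, where $C_1$ does not depend on $N$.*

*(d) Suppose $p>0$ or $\rho<1$. Then $\mathbf Z=\sum_{n\ge0}(\mathbf P_+\boldsymbol\Theta)^n$ is a bounded operator independent of $N$, and $\varepsilon_N=\|\mathbf P_+[\tilde F^{N-2}]\|$ tends to zero as $N\to\infty$. Whenever $2\|\mathbf Z\|\varepsilon_N<1$,*
$$v=\sum_{n\ge0}\big(\mathbf{ZL}(\mathbf I-\boldsymbol\Theta)\big)^n\mathbf Zf,$$
*and the $n$th term has norm at most $(2\|\mathbf Z\|\varepsilon_N)^{n+1}$.*

*Proof.* (a) Iterate (6) and (7). The remainders tend to zero by Step 2 of the proof of Theorem 2.

For (b) and (c) we use one observation. Each of
$$\mathbf P_+\boldsymbol\Theta\delta_y,\quad \mathbf L\delta_y,\quad \mathbf L\boldsymbol\Theta\delta_y,\quad \mathbf P_+[\tilde F^m\xi],\quad \mathbf P_+[\tilde F^mH_-]$$
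has the form $\mathbf P_+\alpha$ or $\mathbf P_+[G\alpha]$, where $\alpha$ is a subprobability measure on $(-\infty,0]$.

The walk is killed or has nonzero drift, so it is transient and $C_0=\sup_y\sum_{n\ge0}\xi^n((y,y+1])$ is finite. Condition on the position just before the last service time is added. This writes each of the five measures as $[G\pi]_+$, where $\pi$ is a positive measure on $(-\infty,0]$ that gives mass at most $1+C_0$ to each interval $(-j-1,-j]$.

(b) If $G$ is PH, then $[G\pi]_+$ lies in the span of the $\ell$ absorption-time laws from the individual phases. This bounds the rank by $\ell$.

If $F$ is PH, the overshoot of an interarrival time over an independent level lies in the corresponding $k$-dimensional span. So both $\boldsymbol\Theta$ and $\alpha\mapsto\mathbf P_-[G^m\alpha]$ have rank at most $k$ on measures on $(0,\infty)$. Hence $\mathbf K=(\mathbf P_+-\mathbf L)\boldsymbol\Theta+\mathbf L$ has rank at most $2k$.

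In both cases $v-f$ lies in the range of $\mathbf K$, and $\mathbf I-\mathbf K$ is injective on that range.

(c) The measure $[G\pi]_+$ has density $\int g(x-w)\pi(dw)\le(1+C_0)\sum_{j\ge0}\hat g(x+j)$. So $|f(x)|$ and $|K(x,y)|$ are at most
$$\varphi(x)=e^{-x}+2(1+C_0)\sum_{j\ge0}\hat g(x+j),\qquad\text{and}\qquad C_1=\int_0^\infty\varphi(x)\,dx<\infty .$$
Dividing (5) by $\varphi$ gives an equation with bounded kernel $K(x,y)/\varphi(x)$ on the finite measure space with measure $\varphi(y)\,dy$.

Fredholm's theorem [18] states that if such an equation has no nonzero bounded homogeneous solution, then its determinant is nonzero and its solution is the displayed ratio. A bounded homogeneous solution would give a finite measure fixed by $\mathbf K$, so it vanishes by Theorem 2(a). Hadamard's determinant inequality gives the bounds on the terms.

(d) The mass of $\mathbf P_+\delta_y$ is nondecreasing in $y$, and $\mathbf P_+[\tilde F^m\xi]=\mathbf P_+[\tilde F^m]$. Hence $\|\mathbf L\|\le\varepsilon_N$ and $\|f\|\le2\varepsilon_N$.

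If $p>0$, then $\varepsilon_N\le q^{N-1}$ and $\|\mathbf P_+\boldsymbol\Theta\|\le q$.

If $p=0$ and $\rho<1$, the maximum $M$ of the walk started at zero is finite, and $\Pr(M=0)>0$. Then $\varepsilon_N=\Pr(M>T_{N-2})\to0$, with $M$ independent of $T_{N-2}$. Apply the proof of Lemma 1 with capacity 2. It shows that, from any $x$, one of the first $n_0$ steps of $\boldsymbol\Theta$ lands in $(-\infty,0]$ with probability at least $\delta$. From there, $\mathbf P_+$ loses a fraction at least $\Pr(M=0)$ of the mass. Thus
$$\|(\mathbf P_+\boldsymbol\Theta)^{n_0}\|\le1-\delta\Pr(M=0).$$

In both cases $\mathbf Z$ is bounded, and (5) becomes $v=\mathbf Zf+\mathbf{ZL}(\mathbf I-\boldsymbol\Theta)v$. Iterate, using $\|\mathbf I-\boldsymbol\Theta\|\le2$. ∎

**Remark.** Part (c) covers uniform, gamma, Weibull and lognormal service times, and Pareto service times with finite variance. In (b), only the number of unknowns is bounded independently of $N$. The coefficients depend on $N$ and on the ladder heights.

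### 3.4 Single Buffer Queues with Phase-type Times

We return to the single-buffer model of [1]. Where the laws are PH, write $F=PH(\tau,U)$, of order $k$ with $\kappa=-U\mathbf 1$, and $G=PH(\sigma,V)$, of order $\ell$ with $\eta=-V\mathbf 1$.

**Corollary 1.** *Let $N=2$ and $p=0$, with any $r$ and any load.*

*(i) Let $G$ be PH and $F$ arbitrary. Put $M_0=\mathbb Ee^{VA}$ and $M_1=\mathbb E\int_0^Ae^{Vx}\eta\sigma e^{V(A-x)}dx$. Then $v+ra$ has density $\gamma_re^{Vx}\eta$, where*
$$\gamma_r=\sigma M_0\big(I-(I-M_0)^{-1}M_1\big)^{-1}\big(I+rM_0(I-M_0)^{-1}\big).$$

*(ii) Let $F$ be PH and $G$ arbitrary. Put $Q=U+\kappa\tau$ and $\beta=\tau\big(I-\mathbb E[e^{QS}-e^{US}]\big)^{-1}$. Then $v+ra$ has density*
$$\beta\,\mathbb E\big[\big((1-r)e^{U(S-x)}+re^{Q(S-x)}\big)\kappa;\ S>x\big].$$

*(iii) Let both be PH. Put $\theta=[\tau\otimes\gamma_r,\ \tau\otimes\sigma,\ 0,\ 0,\ 0]$ and*
$$B=\begin{bmatrix}(U+(1-r)\kappa\tau)\oplus V&I_k\otimes\eta\sigma&0&0&0\\0&U\oplus V&\kappa\otimes I_\ell&I_k\otimes\eta&0\\0&0&V&0&\eta\sigma\\0&0&0&U&\kappa\sigma\\0&0&0&0&V\end{bmatrix}.$$
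*The AoI and PAoI have densities $\theta e^{Bz}h/(-\theta B^{-1}h)$, where $h$ is the block column $(0,0,0,\mathbf 1,\mathbf 1)$ for the AoI and $(0,0,0,0,\eta)$ for the PAoI. Both are PH of order at most $2k\ell+2\ell+k$.*

*Proof.* (i) The measure $[\xi]_+$ has density $\sigma M_0e^{Vx}\eta$. Suppose $\alpha$ has density $\gamma e^{Vx}\eta$. Splitting the integral over $x$ at the epochs $T_n$ shows that $[\boldsymbol\Theta\alpha]_+$ has the same form, with vector $\gamma\sum_{n\ge0}M_0^nM_1$. Likewise $[\tilde F^j\alpha]_+$ has vector $\gamma M_0^j$. The matrix $(I-M_0)^{-1}M_1$ is nonnegative, and the row sums of its powers tend to zero by Step 2 of the proof of Theorem 2. Summing the iterates of (7) and using (3) gives $\gamma_r$.

(ii) The nonnegative matrix $\mathbb E[e^{QS}-e^{US}]$ carries the arrival phase from one service start to the next within a cycle. Its powers tend to zero by Lemma 1. So $\beta$ counts the service starts of a cycle by arrival phase. At elapsed service time $t$, the first arrival of the service has intensity $e^{Ut}\kappa$, and all arrivals together have intensity $e^{Qt}\kappa$. These give $v$ and $v+a$, respectively.

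(iii) Follow the tagged packet of Step 4, as in the absorbing chain method of [11]. The five blocks represent these stages:

1. The packet is waiting, and it is removed if replaced.
2. It is in service with nobody behind it.
3. It is in service with a packet behind it.
4. It has been delivered and the server is idle.
5. The next packet is in service.

The vector $\theta$ counts the packets of a cycle by their initial state. So $\mathcal D(z)-\mathcal P(z)$ is the mass in stages 4 and 5 at time $z$, and $\mathcal P'(z)$ is the exit rate from stage 5. Formula (1) gives the densities.

Finally, let $w=-B^{-1}h\ge0$. Delete the states with $w_i=0$, which cannot reach the support of $h$, and conjugate $B$ by $\operatorname{diag}(w)$. The result is a subgenerator with exit rates $h_i/w_i$, and the initial probabilities are $\theta_iw_i/(\theta w)$. ∎

For $k=1$ the order is $4\ell+1$, the order of the matrix exponential representation in [1].

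## 4 Examples

### 4.1 Comparison with Existing Results

Take the $M/M/1/N$ queue with $p=0$ and $\rho<1$. By Theorem 3(b) and its proof, $v=xG$ for a scalar $x$. Memorylessness gives $\boldsymbol\Theta v=x\xi$, $H_+=\rho G$, $H_-=\tilde F$ and $\mathbf P_+[\tilde F^j]=\rho^{j+1}G$. It also gives $\mathbf L(v-\boldsymbol\Theta v)=0$. So (5) reads
$$x=\rho^{N-1}(1-\rho)+\rho x .$$
Hence $x=\rho^{N-1}$, the classical mean number of arrivals per cycle that find $N-1$ packets.

Next take Poisson arrivals with $N=2$, $p=0$ and $r=1$. By Corollary 1(ii), the waiting time $W$ of a delivered packet has an atom $G^*(\lambda)$ at zero and density $\lambda e^{-\lambda x}(1-G(x))$. Theorem 2(b) gives
$$\mathbb E\Delta=\mathbb ES+\mathbb EW+\frac{\mathbb E\max(S,A)^2}{2\,\mathbb E\max(S,A)} .$$
For $\lambda=0.5$ and Erlang-2 service of unit mean, this is $1+0.208+8.668/4.56\approx3.1089$, as in Table 1 of [1].

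### 4.2 A Queue in Which Neither Law Is Phase-type

Let $A=1$, let $S$ be uniform on $(0,2)$, and take $N=2$, $p=0$. The load is one. With $b=(1+\|v\|)/2$, the equation $v=[\xi+\boldsymbol\Theta v]_+$ says that $v$ has density $b$ on $(0,1)$, and that
$$v(1+t)=\frac12\int_t^1\big(b+v(1+x)\big)\,dx,\qquad 0<t<1 .$$
Hence $v(x)=b(e^{1-x/2}-1)$ on $(1,2)$, and $b=1/(4-2\sqrt e)$. Further, $a$ has density $v(x+1)$ on $(0,1)$, and $c=b(2\sqrt e-1)$. Integrating in Theorem 2(b) gives
$$\mathbb E\Delta=\frac{13\sqrt e-17+(1-r)(54\sqrt e-85)/12}{2\sqrt e-1}\approx1.9297+0.1462\,(1-r),$$
$$\mathbb E\Phi=3\sqrt e-\tfrac52+(1-r)\big(\sqrt e-\tfrac32\big)\approx2.4462+0.1487\,(1-r).$$

## 5 Conclusions

Under condition (C), we obtained the AoI and PAoI distributions for renewal arrivals, general service times and any finite capacity, with probabilistic preemption and replacement. The bufferless queue has closed-form transforms. Every larger capacity reduces to one scalar integral equation, which has finite rank when either law is PH.

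Two cases remain less complete. For $N\ge3$, $p=0$ and $\rho=1$, the solution is identified by a monotone limit and not by a uniqueness statement. The non-preemptive buffered queue with $\Pr(A>S)=0$ is not covered.
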